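\documentclass[11pt,oneside,leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of $\phi$-null controllability]{A short proof of $\phi$-null controllability for semi-discrete semilinear stochastic parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lecaros, P\'erez and Prado proved $\phi$-null controllability for finite-difference semilinear stochastic parabolic equations on the unit cube of any dimension. Their setting has Lipschitz diffusion coefficients, globally Lipschitz nonlinearities in the state and its gradient that vanish at zero, a localized control in the drift, and a control on the whole mesh in the noise term. We give a short, self-contained proof under the same assumptions. It uses no stochastic Carleman estimate and no backward stochastic equation. A deterministic inequality, proved here in full, provides controls path by path. Conditional expectation makes them adapted, and a contraction followed by a dyadic iteration in time concludes. The argument also improves the terminal bound from $e^{-\kappa/h}$ to $e^{-\kappa/h^{2}}$, where $h$ is the (small) mesh size.
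\end{abstract}

\maketitle

\section{Introduction}

A finite-difference heat equation in two space dimensions can have eigenfunctions that vanish on the control region, and then it is not null controllable \cite{Zuazua}. One asks instead for \emph{$\phi$-null controllability}: the controls stay bounded as the mesh size $h$ tends to zero, and the final state has size $\phi(h)\to0$. For deterministic equations, discrete Carleman estimates give this property with $\phi(h)=e^{-\kappa/h^2}$ in the linear autonomous case \cite{BHLR}, and with $\phi(h)=e^{-\kappa/h}$ in the semilinear case \cite{BLR}.

For stochastic equations with a second control in the noise term, the linear problem was treated by Zhao \cite{Zhao} in one dimension and by Lecaros, P\'erez and Prado \cite{LPP1} in any dimension. Wang and Zhao \cite{WZ} treated one-dimensional semilinear equations. Lecaros, P\'erez and Prado \cite[Theorem 1.2]{LPP2} then allowed any dimension and gradient-dependent nonlinearities, with $\phi(h)=Ce^{-\kappa/h}$. Their proof, the only one we know of, rests on a Carleman estimate for a semi-discrete backward stochastic equation. That estimate involves fifteen cross products, a separate local gradient estimate, and computations imported from several earlier papers.

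The purpose of this paper is to prove their theorem by a shorter route. We use a weight that is a function of $x$ times a function of $t$, and we first aim only at decay like $e^{C\mu-\mu^2t}$, for a fixed large parameter $\mu\le\varepsilon/h$. The Carleman estimate needed for this is deterministic. It comes down to one inequality at fixed time, with two kinds of cross terms. Doubling $\mu$ repeatedly until it is of order $1/h$ then gives the theorem, with a smaller $\phi$.

The ingredients have the following origins. Turning pathwise controls into adapted ones by conditional expectation is the adapted lifting of L\"u and Wang \cite[Lemma 2.3]{LW1}, who also bound the resulting martingale integrand by the discrete energy. Theirs is the closest work in method. It deals with linear systems, and its semi-discrete application is one-dimensional. Iteration in time goes back to Lebeau and Robbiano \cite{LR}. We use it in the rapid stabilization form of Xiang \cite{Xiang}, which Hern\'andez-Santamar\'ia and Peralta \cite{HP} apply to stochastic heat equations. The contraction on the source term and the absorption of the noise nonlinearity into the second control are as in \cite{HLP,ZXL,LPP2}. Convexified weights and the least-squares construction of controls are due to Fursikov and Imanuvilov \cite{FI}, and the initial layer in our weight adapts an idea of Badra, Ervedoza and Guerrero \cite{BEG}. The splitting of a conjugated lattice operator into $\cosh$ and $\sinh$ parts is used in \cite{FV,FRRS}. For a different approach to discrete Carleman estimates, by transfer from continuous ones, see \cite{LW2}. None of the results of these papers is assumed below.

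\subsection{Notation and assumptions}
Let $B$ be a real Brownian motion on a complete probability space, and let $\{\F_t\}_{t\ge0}$ be its augmented natural filtration. We write $L^2_{\mathbb F}$ for spaces of progressively measurable, square-integrable processes. Besides It\^o's formula, we use the martingale representation theorem: every square-integrable $\{\F_t\}$-martingale on $[0,T]$ equals its initial value plus $\int_0^tZ\,dB$ for some $Z\in L^2_{\mathbb F}$ \cite[Chapter V, \S3]{RY}.

Let $n\ge1$, let $G=(0,1)^n$, and let $G_0\subset G$ be open and nonempty. For $h=1/(N+1)$ with $N\in\mathbb N$, put $\M=G\cap h\mathbb Z^n$ and $\M_0=G_0\cap\M$. Functions on $\M$ or $\M_0$ are always extended by zero to $h\mathbb Z^n$; this encodes the Dirichlet condition. For a function $f$ on $\mathbb R^n$, or on a translate of $h\mathbb Z^n$, set
\[
f^{\pm i}(x)=f(x\pm\tfrac h2e_i),\qquad A_if=\frac{f^{+i}+f^{-i}}2,\qquad D_if=\frac{f^{+i}-f^{-i}}h .
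\]
If $f$ is a finitely supported lattice function, $\int f$ denotes $h^n$ times the sum of all its values, and $\|f\|^2=\int f^2$. A subscript $\M$ or $\M_0$ restricts the sum to that set. The spaces $L^2_h(\M)$ and $L^2_h(\M_0)$ carry this norm. The only rules of discrete calculus we need are
\begin{equation}\label{eq:rules}
D_i(fg)=A_if\,D_ig+D_if\,A_ig,\qquad \int fD_ig=-\int gD_if,\qquad \int fA_ig=\int gA_if .
\end{equation}
For $y\in L^2_h(\M)$ we define, on $\M$,
\[
\cL y=\sum_{i=1}^nD_i(\gamma_iD_iy),\qquad \nabla_hy=(A_iD_iy)_{1\le i\le n},
\]
and for a weight $w$ we abbreviate $\|wDy\|^2=\sum_i\|wD_iy\|^2$. The operator $\cL$ is symmetric on $L^2_h(\M)$. The controlled system is
\begin{equation}\label{eq:system}
\left\{\begin{aligned}
dy&=\bigl(\cL y+F_1(\omega,t,x,y,\nabla_hy)+\one_{\M_0}u\bigr)\,dt+\bigl(F_2(\omega,t,x,y,\nabla_hy)+U\bigr)\,dB(t),\\
y(0)&=y_0,
\end{aligned}\right.
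\end{equation}
posed in $(0,T)\times\M$. The assumptions are those of \cite{LPP2}.
\begin{itemize}
\item[(A1)] The $\gamma_i=\gamma_i(x)$ are positive Lipschitz functions with $\gamma_i+\gamma_i^{-1}+|\nabla\gamma_i|^2\le\gamma_0$ a.e.\ in $G$.
\item[(A2)] For $k=1,2$, the process $F_k(\cdot,\cdot,\cdot,y,\nabla_hy)$ is progressively measurable for every $y\in L^2_h(\M)$. Moreover $F_k(\omega,t,x,0,0)=0$ and
\[
|F_k(\omega,t,x,a,b)-F_k(\omega,t,x,a',b')|\le L_k(|a-a'|+|b-b'|).
\]
\end{itemize}
Thus \eqref{eq:system} is a finite system of stochastic differential equations with Lipschitz coefficients, and it has a unique solution for given controls. The letters $c,C$ denote positive constants that never depend on $h$, on the initial datum, or on the parameter $\mu$ introduced below.

\subsection{Main results}
We prove the theorem of \cite{LPP2} in the following stronger form.

\begin{theorem}\label{thm:main}
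Assume {\rm(A1)} and {\rm(A2)}. There are $c,C,\kappa>0$, depending only on $n,G_0,\gamma_0,L_1,L_2$, with the following property. For every $T>0$, $h\le c\min\{1,T\}$ and $y_0\in L^2_{\F_0}(\Omega;L^2_h(\M))$, there are controls
\[
(u,U)\in L^2_{\mathbb F}(0,T;L^2_h(\M_0))\times L^2_{\mathbb F}(0,T;L^2_h(\M))
\]
such that, with $y$ the solution of \eqref{eq:system},
\begin{align}
\E\int_0^T\bigl(\|u\|^2+\|U\|^2\bigr)dt&\le e^{C(1+1/T)}\,\E\|y_0\|^2,\label{eq:cost}\\
\E\|y(T)\|^2+\E\int_{T/2}^T\bigl(\|u\|^2+\|U\|^2\bigr)dt&\le e^{C(1+1/T)}e^{-\kappa T/h^2}\,\E\|y_0\|^2.\label{eq:tail}
\end{align}
\end{theorem}

In \cite{LPP2} the controls are measured with the weights
\[
\xi=e^{\lambda(\psi+6m)},\qquad \varphi=\xi-\lambda e^{6\lambda(m+1)},\qquad s=\tau\theta(t),\qquad \rho=e^{-s\varphi},
\]
where $\psi:\overline G\to[0,1]$, $\lambda>1$ and $m,\tau\ge1$. The function $\theta$ lies between $1$ and $2$ on $[0,T/2]$, and then increases to $(\delta T)^{-m}$. The parameter $\delta$ is tied to the mesh by $\tau(\delta T)^{-m}h\le\varepsilon_0$. In particular,
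\begin{equation}\label{eq:s}
1\le s\le2\tau\ \text{ on }[0,T/2],\qquad 1\le s\le\varepsilon_0/h\ \text{ on }[T/2,T].
\end{equation}

\begin{corollary}[{\cite[Theorem 1.2]{LPP2}}]\label{cor:LPP}
In the setting of Theorem~\ref{thm:main}, fix any $\psi,\lambda,m,\tau$ as above and any $\varepsilon_0>0$, and let $s$ satisfy \eqref{eq:s}. The same controls give $\E\|y(T)\|^2\le Ce^{-\kappa T/h}\,\E\|y_0\|^2$ and
\begin{multline}\label{eq:weighted}
\E\int_0^T\!\!\int_{\M_0}s^{-3}\lambda^{-4}\xi^{-3}\rho^2|u|^2\,dt+\E\int_0^T\!\!\int_{\M}s^{-2}\lambda^{-2}\xi^{-3}\rho^2|U|^2\,dt\\
\le C\,\E\int_{\M}\tau^{-1}\lambda^{-2}e^{-2\lambda(6m+1)}e^{-4\tau\varphi}|y_0|^2,
\end{multline}
where $C$ depends only on $n,G_0,\gamma_0,L_1,L_2,T$ and on the fixed numbers $\lambda,m,\tau,\varepsilon_0$.
\end{corollary}

\begin{remark}
The proof in \cite{LPP2} fixes $\lambda,m,\tau,\varepsilon_0$ in terms of the data, independently of $h$ and $y_0$. Corollary~\ref{cor:LPP} covers that choice and every other one. After decreasing the bound on $h$, it also covers every rate $\phi$ with $\liminf_{h\to0}\phi(h)e^{\kappa T/h}>0$.
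\end{remark}

Our proof uses a different weight. Fix a closed ball in $G_0$, with centre $\bar x$ and radius $r_0>0$. For $\beta,K,\mu\ge1$, let
\begin{equation}\label{eq:weight}
\begin{gathered}
\Phi(x)=\mu\,e^{\beta(n-|x-\bar x|^2)/2},\qquad q(t)=\mu^2\bigl(Ke^{-\mu t/K}-1\bigr),\\
w(t,x)=\exp\Bigl(-\Phi(x)-\int_0^tq(r)\,dr\Bigr).
\end{gathered}
\end{equation}
Since $0\le\int_0^t(q+\mu^2)\,dr\le K^2\mu$, there is $C=C(n,\beta,K)$ such that
\begin{equation}\label{eq:wbounds}
e^{\mu^2t-C\mu}\le w\le e^{\mu^2t},\qquad|\partial_tw|\le C\mu^2w,\qquad|\nabla w|\le C\mu w\qquad\text{on }[0,\infty)\times\overline G.
\end{equation}
Theorem~\ref{thm:main} is deduced from a result on the linear system
\begin{equation}\label{eq:linear}
dy=(\cL y+v+\one_{\M_0}u)\,dt+Z\,dB(t)\quad\text{in }(t_*,T)\times\M,\qquad y(t_*)=y_* .
\end{equation}

\begin{theorem}\label{thm:linear}
Assume {\rm(A1)}. There are $\beta,K,\mu_*,C\ge1$ and $\varepsilon\in(0,1)$, depending only on $n,G_0,\gamma_0$, such that the following holds when $\mu_*\le\mu\le\varepsilon/h$ and $0\le t_*<T$. To all $y_*\in L^2_{\F_{t_*}}(\Omega;L^2_h(\M))$ and $v\in L^2_{\mathbb F}(t_*,T;L^2_h(\M))$ one can associate, linearly, controls $u,Z\in L^2_{\mathbb F}$ for which the solution of \eqref{eq:linear} satisfies
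\begin{multline}\label{eq:linest}
\sup_{t_*\le t\le T}\E\|wy\|^2+\E\int_{t_*}^T\bigl(\mu^2\|wy\|^2+\|wDy\|^2+\mu^{-1}\|wu\|^2\bigr)dt\\
\le C\,\E\Bigl(\|y_*\|^2+\mu^{-1}\int_{t_*}^T\|wv\|^2dt\Bigr).
\end{multline}
Here $w$ stands for $w(t-t_*,x)$.
\end{theorem}

The factor $\mu^{-1}$ in front of the source is what absorbs the nonlinearity. It comes from the following deterministic Carleman estimate.

\begin{theorem}\label{thm:carleman}
Assume {\rm(A1)}. There are $\beta,K,\mu_*,C\ge1$ and $\varepsilon\in(0,1)$, depending only on $n,G_0,\gamma_0$, such that
\begin{multline}\label{eq:carleman}
\mu^2\|(w^{-1}\zeta)(0)\|^2+\mu^3\int_0^T\|w^{-1}\zeta\|^2dt\\
\le C\int_0^T\Bigl(\|w^{-1}(\zeta'+\cL\zeta)\|^2+\mu^3\|w^{-1}\zeta\|_{\M_0}^2\Bigr)dt
\end{multline}
whenever $\mu_*\le\mu\le\varepsilon/h$, $T>0$, $\zeta\in H^1(0,T;L^2_h(\M))$ and $\zeta(T)=0$.
\end{theorem}

\subsection{Organization of the paper}
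Section~\ref{sec:linear} derives Theorem~\ref{thm:linear} from Theorem~\ref{thm:carleman}. Section~\ref{sec:semilinear} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:LPP}. Section~\ref{sec:comments} discusses the sharpness of the rate and the scope of the method. Theorem~\ref{thm:carleman} is proved in Appendix~\ref{app:carleman}, which is independent of Sections~\ref{sec:linear}--\ref{sec:comments}.

\section{The linear system with a source (proof of Theorem~\ref{thm:linear})}\label{sec:linear}

Take $\beta,K,\mu_*,\varepsilon$ from Theorem~\ref{thm:carleman}. We first treat deterministic data $(y_*,v)$, with $Z=0$. In this case we may translate time so that $t_*=0$. Put
\[
\mathcal N=\|y_*\|^2+\mu^{-1}\int_0^T\|wv\|^2dt .
\]

\subsection{Variational problem}\label{sub:variational}
The map $P\zeta=\zeta'+\cL\zeta$ is an isomorphism from
\[
\mathcal Z=\{\zeta\in H^1(0,T;L^2_h(\M)):\zeta(T)=0\}
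\]
onto $L^2(0,T;L^2_h(\M))$, since $P\zeta=f$ is a linear system of ordinary differential equations. Hence $\mathcal Z$ is a Hilbert space for the inner product
\[
a(\zeta,\chi)=\int_0^T\!\!\int_\M w^{-2}\bigl(P\zeta\,P\chi+\mu^3\one_{\M_0}\zeta\chi\bigr)dt .
\]
Let $\ell(\chi)=-\int y_*\chi(0)-\int_0^T\!\int v\chi\,dt$. By \eqref{eq:carleman} and $w(0,\cdot)\le1$, we have $\ell(\chi)^2\le C\mu^{-2}\mathcal N\,a(\chi,\chi)$. The Riesz theorem gives $\zeta\in\mathcal Z$, linear in $(y_*,v)$, with $a(\zeta,\cdot)=\ell$ and $a(\zeta,\zeta)\le C\mu^{-2}\mathcal N$.

Set $u=\mu^3\one_{\M_0}w^{-2}\zeta$, and let $y$ solve $y'=\cL y+v+u$, $y(0)=y_*$. For every $\chi\in\mathcal Z$, integration by parts gives
\[
\int_0^T\!\!\int y\,P\chi\,dt=\ell(\chi)-\int_0^T\!\!\int u\chi\,dt=\int_0^T\!\!\int w^{-2}P\zeta\,P\chi\,dt .
\]
As $P$ is onto, $y=w^{-2}P\zeta$. Therefore
\begin{equation}\label{eq:L2}
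\int_0^T\bigl(\mu^2\|wy\|^2+\mu^{-1}\|wu\|^2\bigr)dt=\mu^2a(\zeta,\zeta)\le C\mathcal N .
\end{equation}

\subsection{Energy estimate}
By \eqref{eq:wbounds} and $\mu h\le1$, the values of $w(t,\cdot)$ at points of $\overline G$ at distance at most $h$ are comparable. Hence $A_i(w^2)\ge cw^2$ and $|D_i(w^2)|\le C\mu w^2$ on the support of $D_iy$, and
\begin{equation}\label{eq:compare}
\|wA_iy\|\le C\|wy\|,\qquad\|w\nabla_hy\|_\M\le C\|wDy\| .
\end{equation}
By \eqref{eq:rules} and Young's inequality,
\[
-\int w^2y\,\cL y=\sum_i\int\gamma_i\bigl(A_i(w^2)|D_iy|^2+D_i(w^2)A_iy\,D_iy\bigr)\ge c\|wDy\|^2-C\mu^2\|wy\|^2 .
\]
Multiplying the equation for $y$ by $w^2y$ and using $|\partial_tw|\le C\mu^2w$, we get
\[
\frac d{dt}\|wy\|^2+c\|wDy\|^2\le C\mu^2\|wy\|^2+\mu^{-2}\bigl(\|wv\|^2+\|wu\|^2\bigr).
\]
By \eqref{eq:L2}, the integral of the right-hand side over $(0,T)$ is at most $C\mathcal N$. This proves \eqref{eq:linest} for deterministic data.

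\subsection{Making the control adapted}
This step is the lifting of \cite[Lemma 2.3]{LW1}; we include its proof. Let $(y_*,v)$ be random, as in Theorem~\ref{thm:linear}. Section~\ref{sub:variational} defines a bounded linear map that does not depend on $\omega$. Applying it to $(y_*(\omega),v(\omega))$ gives $\tilde y\in L^2(\Omega;H^1(t_*,T;L^2_h(\M)))$ and a square-integrable $\tilde u$ supported in $\M_0$. They satisfy \eqref{eq:linest} and
\[
\tilde y'=\cL\tilde y+v+\tilde u,\qquad\tilde y(t_*)=y_*,
\]
but they need not be adapted. Take progressively measurable versions of
\[
y(t)=\E[\tilde y(t)\mid\F_t],\qquad u(t)=\E[\tilde u(t)\mid\F_t],\qquad g(t)=\E[\tilde y'(t)\mid\F_t].
\]
Since $w$ is deterministic, Jensen's inequality shows that $(y,u)$ also satisfies \eqref{eq:linest}. Since $\cL$ is deterministic and $v$ is adapted, $g=\cL y+v+u$. Finally, $\E[\tilde y'(r)-g(r)\mid\F_t]=0$ for a.e.\ $r>t$, so
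\[
y(t)-y_*-\int_{t_*}^tg\,dr=\E\Bigl[\int_{t_*}^T(\tilde y'-g)\,dr\Bigm|\F_t\Bigr].
\]
The right-hand side is a square-integrable martingale that vanishes at $t_*$. It therefore equals $\int_{t_*}^tZ\,dB$ for a unique $Z\in L^2_{\mathbb F}(t_*,T;L^2_h(\M))$. Thus $y$ solves \eqref{eq:linear}, and every step is linear in $(y_*,v)$. \qed

\section{The semilinear system (proof of Theorem~\ref{thm:main})}\label{sec:semilinear}

\subsection{Decay at a prescribed rate}

\begin{proposition}\label{prop:decay}
Assume {\rm(A1)} and {\rm(A2)}, and let $\varepsilon$ be as in Theorem~\ref{thm:linear}. There are $\bar\mu,C_1\ge1$, depending only on $n,G_0,\gamma_0,L_1,L_2$, with the following property. If $\bar\mu\le\mu\le\varepsilon/h$, $0\le t_*<T$ and $y_*\in L^2_{\F_{t_*}}(\Omega;L^2_h(\M))$, then there are controls $u,U\in L^2_{\mathbb F}$ on $(t_*,T)$ such that the solution of the equation in \eqref{eq:system} with $y(t_*)=y_*$ satisfies
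\begin{equation}\label{eq:decay}
\E\|y(t)\|^2+\E\int_t^T\bigl(\|u\|^2+\|U\|^2\bigr)dr\le e^{C_1\mu-2\mu^2(t-t_*)}\,\E\|y_*\|^2,\qquad t_*\le t\le T.
\end{equation}
\end{proposition}

\begin{proof}
Equip $L^2_{\mathbb F}(t_*,T;L^2_h(\M))$ with the equivalent norm $|v|_w^2=\E\int_{t_*}^T\|wv\|^2dt$. Let $y_v$ be the state that Theorem~\ref{thm:linear} associates with $(y_*,v)$, and put $\mathcal G(v)=F_1(\cdot,y_v,\nabla_hy_v)$. By linearity, $y_{v_1}-y_{v_2}$ is the state associated with $(0,v_1-v_2)$. So (A2), \eqref{eq:compare} and \eqref{eq:linest} give a constant $C_2$ with
\[
|\mathcal G(v_1)-\mathcal G(v_2)|_w^2\le C_2\mu^{-1}|v_1-v_2|_w^2,\qquad|\mathcal G(0)|_w^2\le C_2\,\E\|y_*\|^2 .
\]
Take $\bar\mu=\max\{\mu_*,4C_2\}$. Then $\mathcal G$ is a contraction with ratio $1/2$, and its fixed point $v$ satisfies $|v|_w^2\le4|\mathcal G(0)|_w^2\le\mu\,\E\|y_*\|^2$. Let $(y,u,Z)$ correspond to this $v$, and set
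\[
U=Z-F_2(\cdot,y,\nabla_hy).
\]
Then $y$ solves the equation in \eqref{eq:system} with controls $(u,U)$.

The right-hand side of \eqref{eq:linest} is now at most $C\,\E\|y_*\|^2$. On $[t,T]$ the weight is at least $e^{\mu^2(t-t_*)-C\mu}$, by \eqref{eq:wbounds}. Hence
\begin{multline}\label{eq:unweighted}
\E\|y(t)\|^2+\E\|y(T)\|^2+\E\int_t^T\bigl(\|y\|^2+\|Dy\|^2+\|u\|^2\bigr)dr\\
\le e^{C\mu-2\mu^2(t-t_*)}\,\E\|y_*\|^2 .
\end{multline}
It remains to bound $U$. It\^o's formula for $\|y\|^2$ gives
\[
\E\int_t^T\|Z\|^2dr=\E\|y(T)\|^2-\E\|y(t)\|^2+2\,\E\int_t^T\Bigl(\sum_i\int\gamma_i|D_iy|^2-\int y(v+u)\Bigr)dr .
\]
By (A2), both $v=F_1(\cdot,y,\nabla_hy)$ and $F_2(\cdot,y,\nabla_hy)$ have norm at most $C(\|y\|+\|Dy\|)$. So $\E\int_t^T\|U\|^2dr$ is at most a constant times the left-hand side of \eqref{eq:unweighted}, and \eqref{eq:decay} follows.
\end{proof}

\subsection{Iteration in time}

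\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b=C_1+1$ and
\[
\mu_0=\max\{\bar\mu,8b/T\},\qquad\mu_k=2^k\mu_0,\qquad t_0=0,\qquad t_{k+1}=t_k+b/\mu_k .
\]
Then $t_k\le2b/\mu_0\le T/4$ for all $k$. Assume $h\le\varepsilon/\mu_0$, which holds if $h\le c\min\{1,T\}$ with $c$ small. Let $J$ be the largest index with $\mu_J\le\varepsilon/h$, so that $\mu_J>\varepsilon/(2h)$.

For $k=0,\dots,J$ in turn, apply Proposition~\ref{prop:decay} with $\mu=\mu_k$, $t_*=t_k$ and $y_*=y(t_k)$. Use the resulting controls on $(t_k,t_{k+1})$ if $k<J$, and on $(t_J,T)$ if $k=J$. By \eqref{eq:decay}, the cost of step $k$ is at most $\alpha_k:=e^{C_1\mu_k}\E\|y(t_k)\|^2$, and for $k<J$,
\[
\alpha_{k+1}\le e^{2C_1\mu_k}e^{-2b\mu_k}\alpha_k=e^{-2\mu_k}\alpha_k\le\alpha_k/2 .
\]
The total cost is thus at most $2\alpha_0=2e^{C_1\mu_0}\E\|y_0\|^2$, which gives \eqref{eq:cost}. In the last step, use \eqref{eq:decay} at $t=T/2$ and at $t=T$. In both cases $t-t_J\ge T/4$, so the left-hand side of \eqref{eq:tail} is at most
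\[
2\alpha_Je^{-\mu_J^2T/2}\le2\alpha_0\,e^{-\varepsilon^2T/(8h^2)} .
\]
This is \eqref{eq:tail} with $\kappa=\varepsilon^2/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LPP}]
The bound on $y(T)$ follows from \eqref{eq:tail}, since $h\le1$. Put $\Gamma=\lambda e^{6\lambda(m+1)}$, so that $0<-\varphi\le\Gamma$. By \eqref{eq:s}, both weights on the left of \eqref{eq:weighted} are at most $e^{4\tau\Gamma}$ on $[0,T/2]$, and at most $e^{2\varepsilon_0\Gamma/h}$ on $[T/2,T]$. By \eqref{eq:cost} and \eqref{eq:tail}, the left-hand side is therefore at most
\[
e^{C(1+1/T)}\bigl(e^{4\tau\Gamma}+e^{2\varepsilon_0\Gamma/h-\kappa T/h^2}\bigr)\E\|y_0\|^2 .
\]
The bracket is bounded uniformly in $h$. The weight on the right of \eqref{eq:weighted} is at least the positive constant $\tau^{-1}\lambda^{-2}e^{-2\lambda(6m+1)}$, and \eqref{eq:weighted} follows.
\end{proof}

\section{Comments and concluding remarks}\label{sec:comments}

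The order $T/h^2$ of the exponent in \eqref{eq:tail} cannot be improved in general, as Kavian's example (see \cite{Zuazua}) shows. Take $n=2$, $\gamma_i=1$, $F_1=F_2=0$, and $G_0$ disjoint from the diagonal. Define $y_0$ on $\M$ by $y_0(ih,jh)=(-1)^i$ if $i=j$, and $y_0=0$ elsewhere. Then $\cL y_0=-4h^{-2}y_0$, and $y_0$ vanishes on $\M_0$. For any controls we get $\E\int y(T)y_0=e^{-4T/h^2}\|y_0\|^2$, and so $\E\|y(T)\|^2\ge e^{-8T/h^2}\|y_0\|^2$.

We do not reprove the stochastic Carleman estimate \cite[Theorem 1.6]{LPP2}; the point is that the controllability theorem does not need it. Like that theorem, our argument requires $U$ to act on the whole mesh, since $U$ supplies the martingale created by conditioning and cancels $F_2$. Nothing is claimed for a single control. In the continuous setting, null controllability by one localized drift control can fail \cite{HL}.

\appendix
\section{Proof of Theorem~\ref{thm:carleman}}\label{app:carleman}

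In this appendix, $c$, $C$ and $O(\cdot)$ depend only on $n$ and $\gamma_0$, while $C_\beta$ and $O_\beta(\cdot)$ may also depend on $\beta$. We always assume that $\mu^{-1}$ and $\mu h$, and hence $h$, are small in terms of $n,\gamma_0,r_0,\beta$. The number $\beta$ is fixed at the end of the proof of Lemma~\ref{lem:cross}, and the smallness conditions then define $\mu_*$ and $\varepsilon$.

\subsection{The conjugated operator}
Extend each $\gamma_i$ to $\mathbb R^n$ by composing it with the projection onto $\overline G$. This preserves its bounds and its Lipschitz constant. All coefficients below are evaluated within distance $O(h)$ of $G$, hence in the cube $\bar x+[-1,1]^n$. Put $d=x-\bar x$ and $\Lambda=\beta\Phi$. On this cube,
\[
\mu\le\Lambda\le C_\beta\mu,\qquad\partial_i\Phi=-\Lambda d_i,
\]
and the Hessian form of $\Phi$ is
\begin{equation}\label{eq:hessian}
H(\eta):=\sum_{i,j}\partial_{ij}\Phi\,\eta_i\eta_j=\Lambda\bigl(\beta(d\cdot\eta)^2-|\eta|^2\bigr).
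\end{equation}
Define
\[
c_i=\cosh(h\partial_i\Phi),\qquad p_i=\frac{\sinh(h\partial_i\Phi)}h,\qquad V_i=\frac{2(c_i-1)}{h^2},\qquad V=\sum_i\gamma_iV_i .
\]
Their derivatives are
\begin{equation}\label{eq:derivatives}
\partial_jc_i=h^2p_i\,\partial_{ij}\Phi,\qquad\partial_jp_i=c_i\,\partial_{ij}\Phi,\qquad\partial_jV_i=2p_i\,\partial_{ij}\Phi .
\end{equation}
Since $\mu h$ is small,
\[
1\le c_i\le2,\qquad|\nabla c_i|\le1,\qquad|p_i|\le2\Lambda,\qquad0\le V_i\le2\Lambda^2 .
\]
The first and second derivatives of $\Lambda$ and $p_i$ are $O_\beta(\mu)$, and those of $V_i$ are $O_\beta(\mu^2)$. Choose $K=K(n,\gamma_0,\beta)$ so that $V\le(K-2)\mu^2$. The function $q$ in \eqref{eq:weight} then satisfies
\begin{equation}\label{eq:q}
q(0)\ge V+\mu^2,\qquad-\mu^2\le q\le K\mu^2,\qquad|q'|\le\mu^3 .
\end{equation}

For a coefficient $b$ and a lattice function $f$, let $X_j[b]f=2A_j(bD_jf)+(D_jb)f$. Explicitly,
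\begin{equation}\label{eq:X}
X_j[b]f(x)=h^{-1}\bigl(b^{+j}(x)f(x+he_j)-b^{-j}(x)f(x-he_j)\bigr).
\end{equation}
If $f$ has finite support, then collecting the two terms that belong to each edge gives, for any coefficient $g$,
\begin{equation}\label{eq:key}
\int gf\,X_j[b]f=-\int b\,(D_jg)\,f^{+j}f^{-j}.
\end{equation}
For $z\in L^2_h(\M)$, define on all of $h\mathbb Z^n$
\[
Sz=\sum_iD_i(\gamma_ic_iD_iz)+(V-q)z,\qquad Xz=\sum_j\gamma_jX_j[p_j]z .
\]
We claim that
\begin{equation}\label{eq:conjugate}
e^{\Phi}\cL(e^{-\Phi}z)-qz=Sz-Xz+Rz\ \text{ on }\M,\qquad\|Rz\|_\M\le C_\beta\mu\|z\| .
\end{equation}
To see this, compare coefficients at $x\in\M$. On the left, the coefficient of $z(x\pm he_i)$ is
\[
h^{-2}\gamma_i^{\pm i}e^{\Phi(x)-\Phi(x\pm he_i)}=h^{-2}\bigl(\gamma_i(c_i\mp hp_i)\bigr)^{\pm i}+O_\beta(\mu),
\]
by Taylor's formula at the midpoint of the edge. In $Sz-Xz$ it is $h^{-2}(\gamma_ic_i)^{\pm i}\mp h^{-1}\gamma_ip_i^{\pm i}$. These differ by $O_\beta(\mu)$, because $\gamma_i^{\pm i}-\gamma_i=O(h)$. The coefficients of $z(x)$ differ by $\sum_i\bigl(A_i(\gamma_iV_i)-\gamma_iV_i\bigr)=O_\beta(h\mu^2)$. This proves \eqref{eq:conjugate}.

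\subsection{The cross product}
Time is frozen in the next lemma, so $q$ is a number.

\begin{lemma}\label{lem:cross}
There is $\beta=\beta(n,\gamma_0,r_0)\ge1$ such that, for $\mu^{-1}$ and $\mu h$ small, all $q\in[-\mu^2,K\mu^2]$ and all $z\in L^2_h(\M)$,
\[
\tfrac12\|Sz\|_\M^2-\int_\M Sz\,Xz\ge2\mu^3\|z\|^2-C_\beta\mu^3\|z\|_{\M_0}^2 .
\]
\end{lemma}

\begin{proof}
We measure all errors by
\[
\mathcal E=\sum_i\int\Lambda|D_iz|^2+\int(\Lambda^3+|q|\Lambda)z^2 .
\]
The function $\Lambda$ changes by a factor of at most $2$ over distances $O(h)$. By the Cauchy--Schwarz inequality, sums of the forms
\[
\int O(\Lambda)\,D_iz\,D_jz,\qquad\int O(\Lambda^2)\,z\,D_iz,\qquad\int O(\Lambda^3+|q|\Lambda)\,z^2
\]
are therefore $O(\mathcal E)$, also when the factors are translated by $O(h)$. The smallness assumption turns $\beta$-dependent errors into errors of this kind, because
\[
C_\beta\,\mu^k(\mu^{-1}+\mu h)\le\Lambda^k,\qquad k=1,2,3 .
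\]

\emph{Step 1: the boundary.} At a lattice point $x\notin\M$, both $Sz$ and $Xz$ vanish unless $x$ has a neighbour $x\pm he_j$ in $\M$. Such a neighbour is unique, and then
\[
(Sz\,Xz)(x)=\pm h^{-3}\gamma_j(x)\,(\gamma_jc_jp_j)^{\pm j}(x)\,z(x\pm he_j)^2 .
\]
The upper sign occurs when $x_j=0$ and the lower sign when $x_j=1$. Since $p_j$ has the sign of $-d_j$, the product is nonnegative in both cases. We may thus sum over the whole lattice and use \eqref{eq:rules}:
\begin{equation}\label{eq:split}
-\int_\M Sz\,Xz\ge-\int Sz\,Xz=\sum_{i,j}I_{ij}+\sum_jJ_j,
\end{equation}
where
\[
I_{ij}=\int\gamma_ic_i\,D_iz\;D_i\bigl(\gamma_jX_j[p_j]z\bigr),\qquad J_j=-\int\gamma_j(V-q)\,z\,X_j[p_j]z .
\]

\emph{Step 2: the terms $I_{ij}$.} The product rule, applied to \eqref{eq:X}, gives
\[
D_i\bigl(\gamma_jX_j[p_j]z\bigr)=(D_i\gamma_j)A_iX_j[p_j]z+(A_i\gamma_j)X_j[A_ip_j]D_iz+(A_i\gamma_j)X_j[D_ip_j]A_iz .
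\]
The first term contributes $O(\mathcal E)$ to $I_{ij}$. Indeed, $X_j[p_j]z=2A_j(p_jD_jz)+(D_jp_j)z$, with $p_j=O(\Lambda)$ and $D_jp_j=O_\beta(\mu)=O(\Lambda^2)$.

The second term also contributes $O(\mathcal E)$. This follows from \eqref{eq:key} with $f=D_iz$, $b=A_ip_j=O(\Lambda)$ and $g=\gamma_ic_iA_i\gamma_j$, since $D_jg=O(1)$.

In the third term, write
\[
X_j[D_ip_j]A_iz=2A_j\bigl((D_ip_j)A_iD_jz\bigr)+(D_jD_ip_j)A_iz .
\]
The last summand contributes $O(\mathcal E)$, because $D_jD_ip_j=O_\beta(\mu)$. What remains of the integrand is twice the average of the four products $D_iz(x)\,D_jz(x\pm\frac h2e_i\pm\frac h2e_j)$, with coefficients $\gamma_ic_i(A_i\gamma_j)(D_ip_j)^{\pm j}$. By \eqref{eq:derivatives}, each coefficient differs by $O_\beta(\mu h)=O(\Lambda)$ from the value of
\[
M_{ij}=\gamma_ic_i\,\gamma_jc_j\,\partial_{ij}\Phi
\]
at either of the points $x\pm\frac h2e_i$. Hence, by \eqref{eq:rules},
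\[
I_{ij}=2\int D_iz\;A_i(M_{ij}A_jD_jz)+O(\mathcal E)=2\int M_{ij}\,A_iD_iz\,A_jD_jz+O(\mathcal E).
\]
Put $\eta_i=\gamma_ic_iA_iD_iz$. Since $H(\eta)\ge-\Lambda|\eta|^2$ by \eqref{eq:hessian}, we obtain
\begin{equation}\label{eq:I}
\sum_{i,j}I_{ij}=2\int H(\eta)+O(\mathcal E)\ge-C\mathcal E .
\end{equation}

\emph{Step 3: the terms $J_j$.} Let $k_j=p_jD_j\bigl(\gamma_j(V-q)\bigr)$. Then $k_j=O_\beta(\mu^3)$, so $h^2k_j=O(\Lambda)$. By \eqref{eq:key} and the identity $z^{+j}z^{-j}=A_j(z^2)-\frac{h^2}2|D_jz|^2$,
\[
J_j=\int k_j\,z^{+j}z^{-j}=\int(A_jk_j)\,z^2+O(\mathcal E).
\]
The product rule and \eqref{eq:derivatives} give
\begin{align*}
k_j&=p_j\sum_i\bigl(A_j(\gamma_i\gamma_j)D_jV_i+D_j(\gamma_i\gamma_j)A_jV_i\bigr)-q\,p_jD_j\gamma_j\\
&=2\sum_i\gamma_ip_i\,\gamma_jp_j\,\partial_{ij}\Phi+O(\Lambda^3+|q|\Lambda).
\end{align*}
The last sum has Lipschitz constant $O_\beta(\mu^3)$, so the same formula holds for $A_jk_j$. Now put $\eta_i=\gamma_ip_i$. From $|\sinh r|\ge|r|$ we get $-d_ip_i\ge\Lambda d_i^2$, and thus $|d\cdot\eta|\ge\gamma_0^{-1}\Lambda|d|^2$. By \eqref{eq:hessian},
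\begin{equation}\label{eq:J}
\sum_jJ_j=2\int H(\eta)\,z^2+O(\mathcal E)\ge2\beta\gamma_0^{-2}\int|d|^4\Lambda^3z^2-C\mathcal E .
\end{equation}

\emph{Step 4: absorbing the errors.} By \eqref{eq:rules},
\[
-\int_\M\Lambda z\,Sz=\sum_i\int\gamma_ic_i\bigl((A_i\Lambda)|D_iz|^2+(D_i\Lambda)A_iz\,D_iz\bigr)+\int(q-V)\Lambda z^2 .
\]
Here $D_i\Lambda=O(\Lambda^2)$, and $q-V\ge|q|-C\Lambda^2$ because $q\ge-\mu^2$. By Young's inequality, the right-hand side is at least $c\,\mathcal E-C\int\Lambda^3z^2$. Therefore
\[
\mathcal E\le C\|Sz\|_\M\|\Lambda z\|+C\int\Lambda^3z^2 .
\]
Combine this with \eqref{eq:split}, \eqref{eq:I} and \eqref{eq:J}, and use Young's inequality and $\Lambda^2\le\Lambda^3$. We find
\[
\tfrac12\|Sz\|_\M^2-\int_\M Sz\,Xz\ge\int\bigl(2\beta\gamma_0^{-2}|d|^4-C_3\bigr)\Lambda^3z^2,
\]
with $C_3$ independent of $\beta$. Fix $\beta\ge1$ such that $2\beta\gamma_0^{-2}r_0^4\ge C_3+2$. Since $|d|\ge r_0$ on $\M\setminus\M_0$ and $\mu\le\Lambda\le C_\beta\mu$, the lemma follows.
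\end{proof}

\subsection{Integration in time}
Let $\zeta$ be as in Theorem~\ref{thm:carleman}, and put $z=w^{-1}\zeta$ and $f=w^{-1}(\zeta'+\cL\zeta)$. By \eqref{eq:conjugate},
\[
z'+Sz-Xz=f-Rz\quad\text{on }\M .
\]
Multiply by $Sz$ and sum over $\M$. The right-hand side is then at most $\frac12\|Sz\|_\M^2+\|f\|^2+\|Rz\|_\M^2$, so Lemma~\ref{lem:cross} gives
\begin{equation}\label{eq:fixedtime}
\int z'\,Sz+2\mu^3\|z\|^2\le\|f\|^2+C_\beta\mu^2\|z\|^2+C_\beta\mu^3\|z\|_{\M_0}^2 .
\end{equation}
The operator $S$ is symmetric and depends on time only through $q$. Hence
\[
\frac d{dt}\int z\,Sz=2\int z'\,Sz-q'\|z\|^2 .
\]
At $t=T$ we have $z=0$. At $t=0$, \eqref{eq:q} gives $-\int z\,Sz\ge\int(q(0)-V)z^2\ge\mu^2\|z(0)\|^2$. Using also $|q'|\le\mu^3$, we obtain
\[
\int_0^T\!\!\int z'\,Sz\,dt\ge\frac{\mu^2}2\|z(0)\|^2-\frac{\mu^3}2\int_0^T\|z\|^2dt .
\]
Integrate \eqref{eq:fixedtime} over $(0,T)$, with $\mu$ so large that $C_\beta\mu^2\le\mu^3/2$. This yields
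\[
\frac{\mu^2}2\|z(0)\|^2+\mu^3\int_0^T\|z\|^2dt\le\int_0^T\bigl(\|f\|^2+C_\beta\mu^3\|z\|_{\M_0}^2\bigr)dt,
\]
which is \eqref{eq:carleman}. \qed

\end{document}
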